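\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\SRev}{\mathrm{SRev}}
\newcommand{\BMRev}{\mathrm{BMRev}}
\newcommand{\vc}{\mathrm{vc}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Rcal}{\mathcal{R}}

\title{Arbitrage-Free Pricing of Divisible Data:\\
A Constant-Factor Approximation for Linear Buyers with Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data market that prices bundles must guard against arbitrage: no bundle may cost more than a collection of bundles that together contain it. We study revenue maximization over \emph{all} pricing functions with this property. As in the model of Chaudhury, Garg, Sharma, and Song, $m$ divisible datasets are sold to an explicitly given list of buyers with linear valuations and budgets. We let the price of a bundle depend on which records it contains. Earlier algorithms for these buyers price each dataset separately, and can lose a factor of $\ln m$ against this optimum.

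We give a deterministic polynomial-time $3.15$-approximation. It solves one linear program, and its output is exactly optimal among all maxima of finitely many additive price lists. We also show that the problem is APX-hard. Finally, for indivisible datasets and linear buyers without budgets, drawn from an explicit finite distribution, we round a variant of the program to an arbitrage-free pricing of sets. In expectation it earns an $\Omega(1/\log\log m)$ fraction of the revenue of the best buy-many mechanism, even one that sells lotteries. The known guarantee, from item pricing, is $\Omega(1/\log m)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Data can be copied, divided and repackaged at almost no cost, so a data seller is free to choose what her products are as well as what they cost. Buyers have a matching freedom. They can place several orders, under several names if necessary, and merge what they receive. If two datasets cost \$1 each, nobody will pay \$5 for the pair. For this reason \emph{arbitrage-freeness} is the basic requirement in the literature on data pricing~\cite{KUBHS15,DK17,CDKT19}. The same requirement appears in mechanism design as the \emph{buy-many} constraint~\cite{BCKW10,CTT19}.

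Chaudhury, Garg, Sharma, and Song~\cite{CGSS26a} studied revenue maximization for a market that sells $m$ divisible datasets $\D_1,\dots,\D_m$ to $n$ buyers with budgets. With one linear price per dataset, they proved that the problem is APX-hard and gave a $(1-1/e)^{-1}$-approximation. They later showed that it becomes solvable in polynomial time if each dataset may have its own non-linear pricing function~\cite{CGSS26b}. Both algorithms compete with pricings that add up across datasets, which excludes every bundle discount. We ask whether the market can efficiently compete with \emph{every} pricing that buyers cannot circumvent, and we show that it can, up to a factor of $3.15$.

\paragraph{Utility for data.}
We identify the records of each dataset with the interval $[0,1]$. A \emph{bundle} is a tuple $B=(B_1,\dots,B_m)$ of measurable subsets of $[0,1]$. Unions and inclusions are taken dataset by dataset, and $|B_j|$ denotes Lebesgue measure. Buyer $i$ has a budget $b_i\in[0,\infty]$ and values $B$ at
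\[
\tau_i(B)=\sum_{j=1}^m \tau_{i,j}\,|B_j|,\qquad \tau_{i,j}\ge 0 .
\]
This linear form arises when the buyer values the precision of her estimate of a Gaussian parameter, and records are observations with independent Gaussian noise~\cite{CGSS26a}. The numbers $\tau_{i,j}$ and $b_i$ are the input. For $x\in[0,1]^m$, the \emph{prefix bundle} $x$ consists of the records $[0,x_j]$ of each dataset $j$.

\paragraph{Arbitrage-free pricing.}
A \emph{pricing} assigns a price $p(B)\ge0$ to each bundle, with $p(\emptyset)=0$. It is \emph{arbitrage-free} if it is monotone and subadditive, that is,
\[
p(B)\le p(B')+p(B'')\qquad\text{whenever } B\subseteq B'\cup B'' .
\]
The price may depend on which records are bought, and a second copy of a record is worth nothing. Linear prices are arbitrage-free. So are the convex per-dataset prices that are optimal in~\cite{CGSS26b}, once record $t$ of dataset $j$ is charged the slope of that dataset's pricing function at $t$.

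\paragraph{Optimal demand bundles and the revenue maximization problem.}
Under a pricing $p$, buyer $i$ \emph{demands} a bundle that maximizes $\tau_i(B)-p(B)$ subject to $p(B)\le b_i$. An \emph{outcome} is a pricing together with a demanded bundle $B^i$ for each buyer, and its revenue is $\sum_i p(B^i)$. The bundles may overlap, since data is non-rivalrous. Our benchmark is
\[
\OPT=\sup\Big\{\sum_{i=1}^n p(B^i)\;:\;(p,B^1,\dots,B^n)\text{ is an outcome and $p$ is arbitrage-free}\Big\}.
\]
As in~\cite{CGSS26a}, this definition resolves ties in favor of the market. It places no limit on how complicated $p$ is.

\section{Overview of Our Results}
\label{sec:overview}

This section states the results and explains the ideas behind them. The proofs of the theorems are in Sections~\ref{sec:approx}--\ref{sec:indiv}.

\subsection{Difference from Per-Dataset Pricing}

The earlier algorithms do not approximate $\OPT$ within any constant. This is the familiar gap between bundling and separate sales (see, e.g.,~\cite{HN17}).

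\begin{example}
\label{ex:harmonic}
Take $n=m$ buyers with infinite budgets and $\tau_{i,j}=1/(1+((j-i)\bmod m))$. Each buyer values the whole collection at $H_m=1+\frac12+\dots+\frac1m$. Charging $H_m$ for every nonempty bundle is arbitrage-free and earns $mH_m$. If instead the price is a sum of one function per dataset, then each dataset is a separate single-item sale, in which nothing beats the best posted price~\cite{Mye81}. The values for a dataset are $1,\frac12,\dots,\frac1m$, so it earns at most $1$. The loss is a factor of at least $H_m>\ln m$.
\end{example}

Optimizing over all arbitrage-free pricings raises a new difficulty. Given a list of priced bundles, finding the cheapest way to assemble another bundle is a set cover problem. It is therefore hard even to predict what one buyer will pay.

\subsection{Buyer Behavior and Structured Solutions}

We use a family of pricings for which demand is easy to predict. Write $(u)_+=\max(u,0)$. Given $f\in[0,1]^{n\times m}$, form one price list for each buyer $k$. This list gives away the first $f_{k,j}$ fraction of dataset $j$ and charges for the rest at rate $\tau_{k,j}$. The \emph{free-tier pricing} $p_f$ charges the highest of the $n$ quotes:
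\[
p_f(B)=\max_{k\in[n]}\ \sum_{j=1}^m \tau_{k,j}\,\big|B_j\cap(f_{k,j},1]\big| .
\]
All buyers face the same function $p_f$. It is a maximum of nonnegative additive functions, so it is arbitrage-free. A prefix bundle $y$ costs $p_f(y)=\max_k\sum_j\tau_{k,j}(y_j-f_{k,j})_+$.

We choose $f$ together with a prefix bundle $x_i$ for each buyer, and require that her own list give the highest quote on her bundle:
\begin{align}
R_i&=\sum_{j=1}^m\tau_{i,j}(x_{i,j}-f_{i,j}) &&\text{for all } i\in[n],\label{eq:own}\\
R_i&\ge\sum_{j=1}^m\tau_{k,j}(x_{i,j}-f_{k,j})_+ &&\text{for all } i,k\in[n].\label{eq:cross}
\end{align}
Let $\Rcal$ be the set of vectors $R\in\mathbb R^n$ for which some $x,f\in[0,1]^{n\times m}$ satisfy \eqref{eq:own} and \eqref{eq:cross}. The constraints become linear once each positive part is replaced by an auxiliary variable that bounds it from above. Hence $\Rcal$ is a polytope, and
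\begin{equation}
\label{eq:lp}
\LP=\max_{R\in\Rcal}\ \sum_{i=1}^n\min(b_i,R_i)
\end{equation}
is a linear program with $O(n^2m)$ variables and constraints. \emph{Our algorithm solves \eqref{eq:lp} and outputs $p_f$.}

\begin{lemma}
\label{lem:demand}
Suppose $x,f\in[0,1]^{n\times m}$ and $R$ satisfy \eqref{eq:own} and \eqref{eq:cross}. Under $p_f$, each buyer $i$ demands a bundle of price $\min(b_i,R_i)$, and such a bundle can be found in polynomial time. Under $(1-\varepsilon)p_f$ with $0<\varepsilon<1$, every bundle she demands has price at least $(1-\varepsilon)\min(b_i,R_i)$.
\end{lemma}

\begin{proof}
Replacing a bundle by the prefix bundle with the same measures keeps its value and does not raise its price. So it suffices to consider prefix bundles, on which $p_f$ is continuous and convex. For every $y\in[0,1]^m$, using only the $i$-th list,
\[
\tau_i(y)-p_f(y)\le\sum_j\tau_{i,j}\big(y_j-(y_j-f_{i,j})_+\big)\le\sum_j\tau_{i,j}f_{i,j}.
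\]
By \eqref{eq:own} and \eqref{eq:cross}, $p_f(x_i)=R_i$ and $x_i$ attains this bound. Thus $x_i$ is optimal if the budget is ignored, which settles the case $R_i\le b_i$. If $R_i>b_i$, find an optimal affordable $y$ by linear programming and move it towards $x_i$ until its price is $b_i$. The utility is concave and is maximized at $x_i$, so it does not decrease along the way.

For the last claim, suppose $p_f(y)<\min(b_i,R_i)$. The discount adds $\varepsilon p_f(y)$ to the utility of $y$ and adds the larger amount $\varepsilon R_i$ to that of $x_i$. So $x_i$ is now strictly better than $y$. By concavity a small step from $y$ towards $x_i$ is a strict improvement, and it is affordable. Hence $y$ is not demanded.
\end{proof}

The algorithm therefore earns $\LP$, and this does not depend on tie-breaking beyond an arbitrarily small loss. Call a pricing \emph{finitely XOS} if it has the form $p(B)=\max_{h\in[H]}\int_B g_h$ for finitely many nonnegative integrable price densities $g_1,\dots,g_H$ on the records. The optimal pricings of~\cite{CGSS26a,CGSS26b} have $H=1$, and free-tier pricings have $H=n$. No further lists are ever needed.

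\begin{theorem}
\label{thm:xos}
For divisible datasets and linear buyers with budgets, the free-tier pricing given by \eqref{eq:lp} maximizes revenue among all finitely XOS pricings. In particular, this maximum can be computed in polynomial time.
\end{theorem}

\subsection{Computational Inapproximability}

Exact optimization does not extend to all arbitrage-free pricings.

\begin{theorem}
\label{thm:hard}
There is a constant $\varepsilon>0$ such that it is NP-hard to approximate the value $\OPT$ within a factor $1+\varepsilon$, even when all budgets are infinite.
\end{theorem}

\subsection{Approximation Algorithm}

Our main result is that the same linear program is within a constant factor of $\OPT$. Let $\alpha\approx3.1462$ be the solution of $\alpha=2+\ln\alpha$ that exceeds $1$.

\begin{theorem}
\label{thm:main}
For divisible datasets and linear buyers with budgets, a deterministic polynomial-time algorithm computes an arbitrage-free outcome with revenue at least $\OPT/\alpha$. Moreover, for every arbitrage-free outcome there is an outcome of a free-tier pricing in which \emph{each} buyer pays at least $1/\alpha$ times her original payment.
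\end{theorem}

To prove this, we treat the $n$ bundles sold in an arbitrary arbitrage-free outcome as products. A buyer who combines products solves a covering problem. If we let her solve its fractional relaxation instead, the dual solutions define free tiers, and the resulting payments form a point of $\Rcal$. However, the relaxation can reduce a payment by a logarithmic factor.

\begin{example}
\label{ex:cover}
Index both datasets and products by the nonzero vectors of $\mathbb F_2^d$. Product $u$ costs $1$ and contains the datasets $j$ with $\langle u,j\rangle=1$. Consider a buyer with no budget who values each dataset at $1$. Any $k\le d$ products miss at least $2^{d-k}-1$ datasets, so it is optimal for her to buy a basis and pay $d$. A fractional cover of all datasets costs less than $2$.
\end{example}

The buyer in Example~\ref{ex:cover} pays $d$ only because her total value is exponentially larger than $d$. If all prices are multiplied by $s$, she still buys the fractional cover for every $s<2^{d-1}$, and pays at least $s$. So if $s$ is drawn with density proportional to $1/s^2$, her expected payment is again $\Omega(d)$. Lemma~\ref{lem:scale} shows that one fixed distribution of $s$ recovers a $1/\alpha$ fraction of the payment for every buyer and every list of products.

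Drawing $s$ at random would not work, since budgets cut off the rare large payments. But $\Rcal$ is convex, so the vector of \emph{expected} payments belongs to $\Rcal$, and the budgets are applied only after averaging. This step uses the divisibility of data.

\subsection{Indivisible Datasets and Buy-Many Mechanisms}
\label{sec:overview:indiv}

The linear program also helps in the classical setting where datasets cannot be divided and there are no budgets. A buyer has type $i\in[n]$ with probability $\mu_i$ and values $S\subseteq[m]$ at $\tau_i(S)=\sum_{j\in S}\tau_{i,j}$. A mechanism sets a price for each lottery over subsets of $[m]$. It is \emph{buy-many} if, for every finite multiset of lotteries, some single lottery costs no more than the multiset and stochastically dominates the union of independent draws from it~\cite{CTT19}. Let $\BMRev$ be the supremum of the expected revenue of such mechanisms. This class contains every monotone subadditive pricing of sets, and every mechanism that resists adaptive purchases.

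Item pricing earns an $\Omega(1/\log m)$ fraction of $\BMRev$, and this is tight~\cite{CTT19}. We obtain an exponentially better ratio.

\begin{theorem}
\label{thm:indiv}
Consider $m\ge3$ indivisible datasets and an explicitly given finite distribution of linear buyers without budgets. A randomized polynomial-time algorithm outputs a monotone subadditive pricing of subsets of $[m]$ whose expected revenue is $\BMRev/O(\log\log m)$.
\end{theorem}

The price of any set can be evaluated in polynomial time. The theorem assumes, as is standard, that buyers choose optimal sets; we do not claim that they can do so efficiently here.

Theorem~\ref{thm:indiv} implies that, for these buyers, lotteries raise the buy-many revenue by a factor of at most $O(\log\log m)$. The corresponding factor is $\Theta(\log m)$ for unit-demand buyers~\cite{BCKW10}, and it is unbounded for linear buyers if the buy-many constraint is dropped~\cite{HN13}. We do not know whether the ratio in Theorem~\ref{thm:indiv} can be made constant, or what the best constant in Theorem~\ref{thm:main} is.

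\section{Further Related Work}
\label{sec:related}

\paragraph{Data markets with budgets.}
Our buyers are those of~\cite{CGSS26a}. Two ideas that we use come from~\cite{CGSS26b}: different portions of a dataset can carry different prices, and under a convex pricing a buyer pays the smaller of her budget and her unconstrained payment. That paper also notes that false identities do not help against its per-dataset prices, because they receive overlapping records. Its linear program covers separable pricings only.

\paragraph{Arbitrage-free pricing.}
Arbitrage-free query pricing was formalized in~\cite{KUBHS15} and characterized through monotone subadditive functions in~\cite{DK17}. Revenue maximization was studied in~\cite{SG15,CDKT19}, with logarithmic approximation ratios. Chawla, Deep, Koutris, and Teng~\cite{CDKT19} proposed XOS pricings and asked how well they approximate subadditive ones. Their buyers are single-minded, so our results do not apply to their model. A constant ratio is known for selling one model at several noise levels~\cite{CKK19}. Wu et al.~\cite{WJFLR26} study arbitrage in the sale of information, and give an additive approximation scheme when there are few types and actions.

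\paragraph{Buy-many mechanisms.}
Briest et al.~\cite{BCKW10} introduced the buy-many model for unit-demand buyers. Chawla, Teng, and Tzamos~\cite{CTT19} proved the $O(\log m)$ ratio for item pricing with arbitrary valuations. They also showed that, even for linear buyers, mechanisms with descriptions of size $2^{o(m^{1/6})}$ cannot do better. This is consistent with Theorem~\ref{thm:indiv}, because the size of our pricing grows with the number of types. Constant ratios are known under additional assumptions, such as independent values~\cite{BILW14,CGMW18} or a common ranking of the items~\cite{CRTT22}. We are not aware of an earlier polynomial-time algorithm with a sublogarithmic ratio for arbitrary linear buyers, in either of our two models.

\paragraph{Techniques.}
Converting a drop in utility into revenue by scaling prices at random is a technique of~\cite{BBM08,BCKW10,CTT19}. The treatment of non-adaptive buyers in~\cite{CTT19} also uses a geometric tail of high prices, which is the closest precedent for the tail of our distribution. The link between XOS functions and fractional covers is from~\cite{Fei09}. Reading a dual solution off the uncovered elements is classical in facility location~\cite{CFN77}. Rounding with one threshold shared by all items is in the spirit of~\cite{KT02}.

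\section{Approximation Algorithm}
\label{sec:approx}

We now prove Theorems~\ref{thm:xos} and~\ref{thm:main}. The objects in this section are used only in the analysis, so their size does not matter. We allow products to be lotteries because Section~\ref{sec:indiv} needs them.

\begin{definition}[Catalog]
A \emph{catalog} consists of a partition of the datasets into a finite set $E$ of measurable \emph{cells}, each inside one dataset, and $n$ \emph{products}. Product $i$ has a price $P_i\ge0$ and a vector $a^i\in[0,1]^E$, where $a^i_e$ is the probability that it delivers cell $e$. Buyer $k$ values a cell $e\subseteq\D_j$ at $w^k_e=\tau_{k,j}|e|$.

A \emph{purchase} of $N_i\in\mathbb Z_{\ge0}$ independent copies of each product $i$ is described by the pair $(z,c)$, where $z_e=1-\prod_i(1-a^i_e)^{N_i}$ and $c=\sum_iN_iP_i$ (with $0^0=1$). The catalog is \emph{stable} if for every buyer $k$ and every purchase $(z,c)$ with $c<P_k$,
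\[
w^k\cdot z-c\le w^k\cdot a^k-P_k .
\]
\end{definition}

For $s>0$, the \emph{fractional problem} of buyer $k$ at scale $s$ is
\begin{equation}
\label{eq:primal}
V_k(s)=\max\Big\{w^k\cdot z-s\sum_i\lambda_iP_i\;:\;\lambda\in\mathbb R^n_{\ge0},\ z\in[0,1]^E,\ z\le\sum_i\lambda_ia^i\Big\}.
\end{equation}
We call $\sum_i\lambda_iP_i$ the \emph{cost} of $(\lambda,z)$. By linear programming duality,
\begin{equation}
\label{eq:dual}
V_k(s)=\min\Big\{\sum_{e\in E}(w^k_e-q_e)\;:\;0\le q\le w^k,\ \ q\cdot a^i\le sP_i\text{ for all }i\Big\}.
\end{equation}
We first show that the payments of fractional buyers can be collected by a free-tier pricing.

\begin{lemma}
\label{lem:dual}
Fix a catalog and a scale $s>0$. For each buyer $k$, let $(\lambda^k,z^k)$ and $q^k$ be any optimal solutions of \eqref{eq:primal} and \eqref{eq:dual}, and let $R_k=s\sum_i\lambda^k_iP_i$. Then:
\begin{enumerate}
\item[(a)] $q^k\cdot z^i\le R_i$ for all $i,k$, with equality when $k=i$;
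\item[(b)] $z^k_e=1$ whenever $q^k_e<w^k_e$;
\item[(c)] $R\in\Rcal$.
\end{enumerate}
\end{lemma}

\begin{proof}
Feasibility gives $q^k\cdot z^i\le\sum_h\lambda^i_h\,(q^k\cdot a^h)\le R_i$. Equality of the two optimal values reads $w^k\cdot z^k-R_k=\sum_e(w^k_e-q^k_e)$, which rearranges to
\[
(R_k-q^k\cdot z^k)+\sum_e(w^k_e-q^k_e)(1-z^k_e)=0 .
\]
All terms are nonnegative, so all vanish. This proves (a) and (b).

For (c), let $x_{i,j}=\sum_{e\subseteq\D_j}z^i_e|e|$. Let $f_{k,j}=1-\sum_{e\subseteq\D_j}q^k_e/\tau_{k,j}$ if $\tau_{k,j}>0$, and $f_{k,j}=0$ otherwise. These numbers lie in $[0,1]$, and for all $i,k,j$,
\[
\tau_{k,j}(x_{i,j}-f_{k,j})=\sum_{e\subseteq\D_j}\Big(q^k_ez^i_e-(w^k_e-q^k_e)(1-z^i_e)\Big).
\]
For $k=i$, summing over $j$ and using (a) and (b) gives \eqref{eq:own}. For any $k$, the identity shows that $\tau_{k,j}(x_{i,j}-f_{k,j})_+\le\sum_{e\subseteq\D_j}q^k_ez^i_e$. Summing over $j$ and using (a) gives \eqref{eq:cross}.
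\end{proof}

Let $\nu$ be the distribution on $[1/\alpha,\infty)$ with density $\frac1{\alpha-1}\min(1/s,1/s^2)$. Its total mass is $(\ln\alpha+1)/(\alpha-1)=1$. The next lemma is the main step.

\begin{lemma}
\label{lem:scale}
Fix a stable catalog and a buyer $k$. For each $s>0$, let $c_k(s)$ be the cost of any optimal solution of \eqref{eq:primal}. Then $c_k$ is non-increasing, and
\[
\E_{s\sim\nu}\big[s\,c_k(s)\big]\ge P_k/\alpha .
\]
\end{lemma}

\begin{proof}
Write $w=w^k$ and $V=V_k$. Let $Z\subseteq[0,1]^E\times\mathbb R_{\ge0}$ be the closure of the set of purchases, and define
\[
U(s)=\max_{(z,c)\in Z}\ (w\cdot z-sc).
\]
The maximum exists, since $(0,0)\in Z$ and only the compact set of points with $c\le\sum_ew_e/s$ matters. Let $y(s)$ be the cost of a maximizer.

Both $U$ and $V$ are convex on $(0,\infty)$ and take values in $[0,\sum_ew_e]$. At each $s$ they have subgradients $-y(s)$ and $-c_k(s)$, respectively. Hence $c_k$ is non-increasing, both functions are locally absolutely continuous, and $U'=-y$ and $V'=-c_k$ almost everywhere.

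\emph{Step 1: the advantage of buying fractionally.} Let $G=V-U$. We claim that
\begin{equation}
\label{eq:gap}
0\le G(s)\le s\,y(s)\qquad\text{for all } s>0 .
\end{equation}
By the union bound, every purchase is feasible for \eqref{eq:primal} with $\lambda=N$. This gives $G\ge0$.

For the upper bound, let $(z,y(s))$ be the maximizer and put $q_e=w_e(1-z_e)$. Adding one copy of product $i$ replaces each $z_e$ by $z_e+(1-z_e)a^i_e$ and adds $P_i$ to the cost. This operation is continuous and maps purchases to purchases, so it maps $Z$ into $Z$. It increases the value by $q\cdot a^i$. Optimality therefore gives $q\cdot a^i\le sP_i$ for all $i$. So $q$ is feasible for \eqref{eq:dual}, and $V(s)\le w\cdot z=U(s)+s\,y(s)$.

\emph{Step 2: scales above $1$.} By \eqref{eq:gap}, almost everywhere
\[
\Big(\frac{G(s)}s\Big)'=\frac{y(s)-c_k(s)}s-\frac{G(s)}{s^2}\ge-\frac{c_k(s)}s .
\]
Since $G$ is bounded, $G(s)/s\to0$ as $s\to\infty$. Integrating over $[1,\infty)$ gives
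\begin{equation}
\label{eq:high}
\int_1^\infty\frac{c_k(s)}s\,ds\ge G(1).
\end{equation}

\emph{Step 3: scales below $1$.} Some maximizer for $U(1)$ has cost at least $P_k$. Indeed, a maximizer of smaller cost is a limit of purchases of cost less than $P_k$, and then stability shows that $(a^k,P_k)$ is a maximizer too. Evaluating such a maximizer at scale $1/\alpha$ gives $U(1/\alpha)\ge U(1)+(1-1/\alpha)P_k$. Since $V\ge U$,
\begin{equation}
\label{eq:low}
\int_{1/\alpha}^1c_k(s)\,ds=V(1/\alpha)-V(1)\ge U(1/\alpha)-U(1)-G(1)\ge\frac{\alpha-1}\alpha P_k-G(1).
\end{equation}
The left-hand sides of \eqref{eq:high} and \eqref{eq:low} add up to $(\alpha-1)\,\E_{s\sim\nu}[s\,c_k(s)]$. Adding the two inequalities proves the lemma.
\end{proof}

An outcome $(p,B^1,\dots,B^n)$ defines a catalog as follows. Two records of a dataset lie in the same cell if they belong to the same bundles among $B^1,\dots,B^n$. Product $i$ has price $P_i=p(B^i)$, and $a^i_e$ is $1$ if $e\subseteq B^i$ and $0$ otherwise. Note that $P_i\le b_i$.

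\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take an arbitrage-free outcome and its catalog. A purchase $(z,c)$ delivers a union $B$ of some of the bundles $B^i$, and subadditivity gives $p(B)\le c$. If $c<P_k$, then buyer $k$ can afford $B$, so
\[
w^k\cdot z-c\le\tau_k(B)-p(B)\le\tau_k(B^k)-p(B^k)=w^k\cdot a^k-P_k .
\]
Thus the catalog is stable.

By Lemma~\ref{lem:dual}, the vector $R(s)=(s\,c_1(s),\dots,s\,c_n(s))$ lies in $\Rcal$ for every $s>0$. It is a measurable function of $s$, since each $c_k$ is monotone. As $\Rcal$ is compact and convex, $\bar R=\E_{s\sim\nu}[R(s)]$ lies in $\Rcal$. Lemma~\ref{lem:scale} gives $\bar R_k\ge P_k/\alpha$. Together with $b_k\ge P_k$, this yields
\[
\min(b_k,\bar R_k)\ge P_k/\alpha\qquad\text{for every buyer }k .
\]
By Lemma~\ref{lem:demand}, some free-tier pricing collects these payments, which is the second claim. Summing over $k$ and taking the supremum over outcomes gives $\LP\ge\OPT/\alpha$. Applying Lemma~\ref{lem:demand} to an optimal solution of \eqref{eq:lp} gives the first claim.
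\end{proof}

For finitely XOS pricings, buying fractionally gives no advantage, so no scaling is needed.

\begin{proof}[Proof of Theorem~\ref{thm:xos}]
Take an outcome with $p(B)=\max_{h\in[H]}\int_Bg_h$, and its catalog. Let $(\lambda,z)$ be optimal for the fractional problem of buyer $k$ at scale $1$, and let $c$ be its cost.

Lyapunov's theorem states that the range of a vector of finitely many finite non-atomic measures is convex (see~\cite{Lin66}). So each cell $e$ has a subset that carries a $z_e$ fraction of its Lebesgue measure and a $z_e$ fraction of $\int_eg_h$ for every $h$. Let $B$ be the union of these subsets. Then $\tau_k(B)=w^k\cdot z$, and for every $h$,
\[
\int_Bg_h=\sum_ez_e\int_eg_h\le\sum_i\lambda_i\int_{B^i}g_h\le c .
\]
Hence $p(B)\le c$. If $c<P_k$, then buyer $k$ can afford $B$, and $V_k(1)\le\tau_k(B)-p(B)\le\tau_k(B^k)-P_k$. In that case one unit of product $k$ is also optimal for \eqref{eq:primal}.

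So every buyer $k$ has a fractional optimum of cost at least $P_k$ at scale $1$. Lemma~\ref{lem:dual} gives $R\in\Rcal$ with $R_k\ge P_k$ for all $k$, and therefore $\LP\ge\sum_kP_k$. By Lemma~\ref{lem:demand}, a free-tier pricing earns $\LP$, and it is itself finitely XOS.
\end{proof}

\section{Inapproximability Results}
\label{sec:hard}

We use the following fact: for some constant $\gamma>0$, it is NP-hard to approximate the minimum size $\vc(\Gamma)$ of a vertex cover of a $3$-regular graph $\Gamma$ within a factor $1+\gamma$~\cite{AK00,CC06}.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\Gamma$ be a $3$-regular graph with $N$ vertices and $m=3N/2$ edges. Create one dataset per edge. For each vertex, create two \emph{vertex buyers} who value the three incident datasets at $1$ each and all others at $0$. Add one \emph{large buyer} who values every dataset at $3$. All budgets are infinite. We show that
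\begin{equation}
\label{eq:vc}
\OPT=6N+3\,\vc(\Gamma).
\end{equation}

\emph{Lower bound.} Let $p(B)$ be $3$ times the least number of vertices that cover all edges $j$ with $|B_j|>0$. This pricing is arbitrage-free. Every bundle of positive measure costs at least $3$. So a vertex buyer cannot get positive utility, and she demands her three datasets at price $3$.

Any $k$ vertices leave at least $\vc(\Gamma)-k$ edges uncovered. Hence a bundle of price $3k$ gives the large buyer utility at most $3(m-\vc(\Gamma)+k)-3k=3m-3\,\vc(\Gamma)$. The whole collection attains this bound, at price $3\,\vc(\Gamma)$. The revenue is $6N+3\,\vc(\Gamma)$.

\emph{Upper bound.} Take any arbitrage-free outcome. For each vertex $v$, let $B^v$ be the bundle of whichever of its two buyers pays more, and write $p(B^v)=3-d_v$. Her utility is nonnegative. So $d_v\ge0$, and $B^v$ misses a total measure of at most $d_v$ from the three datasets at $v$. The vertex buyers pay at most $6N-2\sum_vd_v$ in total.

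Let $C$ be a minimum vertex cover and let $d=\sum_{v\in C}d_v$. The bundle $\bigcup_{v\in C}B^v$ costs at most $3|C|-d$ and misses a total measure of at most $d$. So the large buyer obtains utility at least $3(m-d)-(3|C|-d)$. Her value is at most $3m$, so she pays at most $3|C|+2d$. Adding the payments proves \eqref{eq:vc}.

Finally, $\vc(\Gamma)\ge m/3=N/2$, so $\OPT\le15\,\vc(\Gamma)$. An approximation of $\OPT$ within a factor $1+\varepsilon$ thus determines $\vc(\Gamma)$ up to an additive error of $5\varepsilon\,\vc(\Gamma)$. This is NP-hard for a small enough constant $\varepsilon$.
\end{proof}

\section{Indivisible Datasets}
\label{sec:indiv}

We prove Theorem~\ref{thm:indiv}, in the model of Section~\ref{sec:overview:indiv}. The plan is to group values into levels of range polynomial in $m$. A linear program shares each dataset among the levels and chooses free tiers within each level. We then give each dataset to at most one level, and round every free tier to all or nothing.

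Let $\sigma_j=\max_{u\ge0}u\cdot\Pr_{i\sim\mu}[\tau_{i,j}\ge u]$. The best item pricing earns $\SRev=\sum_j\sigma_j$ and is easy to compute. We may assume that some value is positive. Let $\tau_{\min}$ and $\tau_{\max}$ be the smallest and largest positive values, and let $K=4m^2$. A \emph{level} is an integer $\ell$ with $\tau_{\min}/(2m)\le K^\ell<K\tau_{\max}$. The number of levels is polynomial in the input length. The values at level $\ell$ are
\[
\tau^\ell_{i,j}=\begin{cases}\min(\tau_{i,j},K^\ell)&\text{if }\tau_{i,j}\ge K^{\ell-2},\\ 0&\text{otherwise.}\end{cases}
\]
Let $\Lambda$ be the optimal value of the linear program
\begin{equation}
\label{eq:levels}
\begin{aligned}
\max\quad&\sum_\ell\sum_i\mu_iR^\ell_i\\
\text{subject to}\quad&(x^\ell,f^\ell,R^\ell)\text{ satisfies \eqref{eq:own} and \eqref{eq:cross} for the values }\tau^\ell&&\text{for all }\ell,\\
&x^\ell_{i,j},\,f^\ell_{i,j}\in[0,\rho^\ell_j]&&\text{for all }\ell,i,j,\\
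&\textstyle\sum_\ell\rho^\ell_j\le1&&\text{for all }j .
\end{aligned}
\end{equation}
The variable $\rho^\ell_j$ is the share of dataset $j$ given to level $\ell$.

\begin{lemma}
\label{lem:relax}
$\BMRev\le\alpha\,(2\,\SRev+56\,\Lambda)$.
\end{lemma}

\begin{proof}
Fix a buy-many mechanism. Form a catalog in which each dataset is one cell, $a^i$ is the vector of marginals of the lottery that type $i$ buys, and $P_i$ is its price. No multiset of lotteries gives a type more utility than her own choice, so the catalog is stable. By Lemma~\ref{lem:scale}, there is a scale at which the vectors $q^i,z^i$ and numbers $R_i$ of Lemma~\ref{lem:dual} satisfy $\sum_i\mu_iR_i\ge\sum_i\mu_iP_i/\alpha$. Fix such a scale. It remains to show that $\sum_i\mu_iR_i\le2\,\SRev+56\,\Lambda$.

Let $\pi_j=\max_kq^k_j$. Lemma~\ref{lem:dual}(a) implies $\pi_jz^i_j\le R_i$ for all $i,j$. Call dataset $j$ \emph{relevant} to type $i$ if $q^i_j\ge\pi_j/(2m)$ and $\pi_j\ge R_i/(2m)$. An irrelevant dataset has $q^i_jz^i_j\le R_i/(2m)$. So the relevant datasets contribute at least half of $R_i=q^i\cdot z^i$.

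Item pricing accounts for two groups of types. First, a type with $0<R_i\le\tau_{\min}$ has a positive value, so she pays at least $R_i$ when every dataset costs $\tau_{\min}$. Second, a type with a relevant dataset $j$ such that $\pi_j\ge2mR_i$ pays at least $R_i$ under the item prices $\pi/(2m)$, because $\tau_{i,j}\ge q^i_j\ge\pi_j/(2m)$. Together these groups contribute at most $2\,\SRev$.

Let $I$ be the set of the remaining types with $R_i>0$. For each level let $M_\ell=\{j:K^{\ell-1}<\pi_j\le K^\ell\}$. If $i\in I$ and $j$ is relevant to $i$, then $R_i/(2m)\le\pi_j<2mR_i$ and $\tau_{\min}/(2m)\le\pi_j\le\tau_{\max}$. So the datasets relevant to $i$ are covered by at most two of the sets $M_\ell$. Assign $i$ to a level $\ell$ whose relevant datasets contribute at least $R_i/4$. Each of these datasets has $K^{\ell-2}\le q^i_j\le\min(\tau_{i,j},K^\ell)$, and hence $q^i_j\le\tau^\ell_{i,j}$.

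For each level $\ell$, consider the market with datasets $M_\ell$ and values $\tau^\ell$. In it, form the catalog whose $k$-th product is the restriction of $z^k$ to $M_\ell$, at price $R_k$. Lemma~\ref{lem:dual}(c) at scale $1/8$ gives a solution $(x^\ell,f^\ell,R^\ell)$ of \eqref{eq:own} and \eqref{eq:cross} on $M_\ell$. Put $\rho^\ell_j=1$ for $j\in M_\ell$, and $\rho^\ell_j=x^\ell_{i,j}=f^\ell_{i,j}=0$ for all other $j$. This is feasible for \eqref{eq:levels}.

Let type $i$ be assigned to level $\ell$. Let $(\lambda,z)$ be her fractional optimum in the new catalog and let $c$ be its cost, so that $R^\ell_i=c/8$. Put $\bar q_j=\min(q^i_j,\tau^\ell_{i,j})$. With inner products taken over $M_\ell$,
\[
\tau^\ell_i\cdot z-c/8\ge\tau^\ell_i\cdot z^i-R_i/8
\qquad\text{and}\qquad
(\tau^\ell_i-\bar q)\cdot z\le(\tau^\ell_i-\bar q)\cdot z^i .
\]
The first inequality compares her optimum with product $i$. The second holds because $\bar q_j<\tau^\ell_{i,j}$ implies $q^i_j<\tau_{i,j}$, and then $z^i_j=1$ by Lemma~\ref{lem:dual}(b). Subtracting the second from the first, and using $\bar q\cdot z^i\ge R_i/4$, gives $\bar q\cdot z-c/8\ge R_i/8$.

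On the other hand, $\bar q\cdot z\le\sum_k\lambda_k(\bar q\cdot z^k)\le\sum_k\lambda_kR_k=c$ by Lemma~\ref{lem:dual}(a). Hence $c\ge R_i/7$ and $R^\ell_i\ge R_i/56$. All entries of every $R^\ell$ are nonnegative, so $\sum_{i\in I}\mu_iR_i\le56\,\Lambda$.
\end{proof}

\paragraph{Rounding.}
Take an optimal solution of \eqref{eq:levels}. For each level, draw $t_\ell$ independently and uniformly from $(0,2]$. Level $\ell$ \emph{claims} dataset $j$ if $t_\ell\le\rho^\ell_j$. Let $S_\ell$ be the set of datasets claimed by $\ell$ and by no other level, and define
\[
Q(S)=\sum_\ell\ \max_{k\in[n]}\ \sum_{j\in S\cap S_\ell}\tau^\ell_{k,j}\,\one[f^\ell_{k,j}<t_\ell]\qquad\text{for }S\subseteq[m].
\]
This function is monotone and subadditive. It depends on each $t_\ell$ only through polynomially many comparisons. Let $L=1+3\ln K$ and $D=\lceil\log_2(8L^2)\rceil=O(\log\log m)$. The \emph{rounded pricing} is $sQ$, where $s$ is drawn uniformly from $\{2^{-1},\dots,2^{-D}\}$.

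\begin{lemma}
\label{lem:round}
The rounded pricing has expected revenue at least $(\Lambda-2\,\SRev)/(16D)$.
\end{lemma}

\begin{proof}
Fix a type $i$, and define
\[
T_\ell(t)=\big\{j:\ \tau^\ell_{i,j}>0,\ \ f^\ell_{i,j}<t\le(1-1/L)\,x^\ell_{i,j}\big\},
\qquad T=\bigcup_\ell\big(S_\ell\cap T_\ell(t_\ell)\big).
\]
Let $q_j=\tau^\ell_{i,j}\one[f^\ell_{i,j}<t_\ell]$ for $j\in S_\ell$, and $q_j=0$ if $j$ lies in no $S_\ell$. Writing $q(S)=\sum_{j\in S}q_j$, we have $q(S)\le\min(\tau_i(S),Q(S))$ for all $S$. We bound the type's payment in terms of $q(T)$ and $Q(T)$, and then estimate these two quantities.

\emph{Step 1: the payment.} Fix the thresholds and let $U(s)=\max_S(\tau_i(S)-sQ(S))$. If $S$ is optimal at scale $s$, then $U(2s)\ge U(s)-sQ(S)$. So the payment at scale $s$ is at least $U(s)-U(2s)$. With $s_0=2^{-D}$, the payment averaged over $s$ is therefore at least $(U(s_0)-U(1))/D$.

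Let $S$ be optimal at scale $1$. Evaluating $S\cup T$ at scale $s_0$ and using subadditivity,
\begin{align}
U(s_0)-U(1)&\ge(1-s_0)Q(S)+\tau_i(T\setminus S)-s_0Q(T)\notag\\
&\ge\tfrac12q(T\cap S)+q(T\setminus S)-s_0Q(T)\ \ge\ \frac{q(T)}2-\frac{Q(T)}{8L^2}.\label{eq:pay}
\end{align}

\emph{Step 2: a lower bound on $q(T)$.} If $j\in T_\ell(t_\ell)$, then level $\ell$ claims $j$. Independently of $t_\ell$, some other level claims $j$ with probability at most $\sum_{\ell'}\rho^{\ell'}_j/2\le1/2$. Hence
\[
\E[q(T)]\ge\frac14\sum_{\ell,j}\tau^\ell_{i,j}\Big((1-1/L)x^\ell_{i,j}-f^\ell_{i,j}\Big)
\ge\frac14\sum_\ell\Big(R^\ell_i-\frac1L\sum_j\tau^\ell_{i,j}\rho^\ell_j\Big).
\]
Since $\Pr_{i\sim\mu}[\tau_{i,j}\ge u]\le\sigma_j/u$ for all $u>0$,
\[
\sum_i\mu_i\tau^\ell_{i,j}\le\sigma_j+\int_{K^{\ell-2}}^{K^\ell}\frac{\sigma_j}u\,du\le L\sigma_j .
\]
Using $\sum_\ell\rho^\ell_j\le1$, the average of $\E[q(T)]$ over types is at least $(\Lambda-\SRev)/4$.

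\emph{Step 3: an upper bound on $Q(T)$.} We have $Q(T)\le\sum_\ell h_\ell(t_\ell)$, where
\[
h_\ell(t)=\max_k\sum_{j\in T_\ell(t)}\tau^\ell_{k,j}\,\one[f^\ell_{k,j}<t].
\]
Fix $\ell$ and write $r=R^\ell_i$. If $j\in T_\ell(t)$ and $f^\ell_{k,j}<t$, then $x^\ell_{i,j}-f^\ell_{k,j}\ge x^\ell_{i,j}/L\ge t/L$. So \eqref{eq:cross} gives $h_\ell(t)\le Lr/t$. We also have $h_\ell(t)\le mK^\ell$.

Positive values at level $\ell$ are at least $K^{\ell-2}$. So \eqref{eq:cross} with $k=i$ shows that the set of $t$ with $T_\ell(t)\ne\emptyset$ has measure at most $r/K^{\ell-2}$, and $h_\ell$ vanishes outside this set. The bound $\min(mK^\ell,Lr/t)$ is non-increasing in $t$. Splitting the integral at $t=r/(mK^\ell)$, we obtain
\[
\int_0^2h_\ell(t)\,dt\le\int_0^{r/K^{\ell-2}}\min\Big(mK^\ell,\frac{Lr}t\Big)\,dt\le r+Lr\ln(mK^2)\le L^2r .
\]
Thus the average of $\E[Q(T)]$ over types is at most $L^2\Lambda/2$.

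Substituting Steps 2 and 3 into \eqref{eq:pay}, the expected revenue is at least
\[
\frac1D\Big(\frac{\Lambda-\SRev}8-\frac\Lambda{16}\Big)=\frac{\Lambda-2\,\SRev}{16D}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indiv}]
Output the best item pricing or the rounded pricing, each with probability $1/2$. Let $A$ be the expected revenue of the rounded pricing, so that the algorithm earns $(\SRev+A)/2$. Lemma~\ref{lem:round} gives $\Lambda\le2\,\SRev+16DA$. Lemma~\ref{lem:relax} then gives
\[
\BMRev\le\alpha\,(114\,\SRev+896\,DA)=O(\log\log m)\cdot(\SRev+A).\qedhere
\]
\end{proof}

\end{document}
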